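\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{float,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Multi-Attribute Preferences: The Limits of Pooled Bradley--Terry Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the compatibility condition under which Hermes, van Heerwaarden and Behrouzi derive error bounds for Bradley--Terry transfer learning. It requires a weighted average of $K$ Bradley--Terry models, one per attribute, to be a Bradley--Terry model. We prove that, unless all attributes coincide, the pooled log-worth vector then takes at most $(K+1)!-2$ distinct values. This holds for all positive weights and all log-worths, and is attained for two unequally weighted attributes. Conversely, for any positive weights we construct different but arbitrarily close attributes that satisfy the condition exactly with $2^K-1$ distinct pooled values. For linearly independent attributes whose range is small enough, given their conditioning and weights, $2^K-1$ is the exact maximum. We deduce minimax $\ell_\infty$ rates on Erd\H{o}s--R\'enyi graphs for $M$ objects with bounded log-worths and no pooled ties. The discrepancy term in the existing bound can be deleted when $(K+1)!\le M+1$. It is unavoidable, up to the primary-only rate, when $K\ge\log_2M+2$. The range of $K$ between these regimes, a factor of order $\log\log M$, remains open.
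\end{abstract}

\section{Introduction}
Objects are often compared on more than one attribute. A food product, for example, may be judged on taste and texture as well as on overall preference. The Bradley--Terry model (Bradley \& Terry, 1952) is the standard model for a single attribute, and its entrywise estimation error is well understood (Chen \& Suh, 2015; Chen et al., 2019). When one attribute is of primary interest, transfer learning uses the others to estimate it more accurately (Li et al., 2022; Tian \& Feng, 2023).

Hermes et al.\ (2024) develop such a method for pairwise comparisons. They fit one Bradley--Terry model to the data of $K$ attributes and then correct this fit with the primary data. Their error bound is the sum of a sampling term and a discrepancy term. It rests on pooled compatibility: the average of the $K$ tables of comparison probabilities must itself come from a Bradley--Terry model. They point out that this is not automatic, but do not determine when it holds. It does hold when the attributes are identical, in which case the discrepancy is zero. To know whether the discrepancy term can be improved, one must therefore know which other cases exist.

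Related questions arise in the study of mixtures. Apesteguia and Ballester (2016) show that the Luce model is not closed under aggregation, and Shen et al.\ (2025) bound from below the cross-entropy loss of one Bradley--Terry model fitted to a mixture. Pukdee et al.\ (2026) relate Bradley--Terry representability to a conditional independence property of the data. Zhao et al.\ (2016) show that mixtures of $K$ Plackett--Luce models are not identifiable on at most $2K-1$ objects, and Chierichetti et al.\ (2018) identify uniform two-component mixtures from choices among pairs and triples. Closest to our question, Zhang et al.\ (2022) use algebraic geometry to prove that a mixture of two Bradley--Terry models on at least five objects is identifiable outside a null set. A mixture that equals a single model belongs to that null set. Minimax lower bounds for Bradley--Terry transfer learning are given by Wang et al.\ (2026), for squared error and low-rank sources. These works do not bound the number of objects on which $K$ different Bradley--Terry models can average to one.

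We bound this number from both sides. For $M$ objects, compatibility imposes $\binom{M-1}{2}$ equations on $K(M-1)$ parameters, which suggests that $M$ should be at most about $2K$. This count is wrong by an exponential factor: for any sample sizes, we construct exact solutions with $2^K-1$ distinct pooled log-worths. We then show that no solution with different attributes has more than $(K+1)!-2$ distinct pooled log-worths. This bound needs no genericity, closeness or range condition. For well-conditioned attributes with a sufficiently small range, we reduce it to exactly $2^K-1$. Finally, we show that when the pooled vector has no ties, the discrepancy term of Hermes et al.\ (2024) is zero for few attributes and cannot be improved, below the primary-only rate, for about $\log_2M$ or more.

The paper proceeds as follows. Section \ref{sec:method} describes the model and the construction. Section \ref{sec:properties} states the existence, rigidity and minimax results, and Section \ref{sec:conclusion} discusses what remains open.

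\section{Methodology}\label{sec:method}
Vectors and matrices are printed in bold, and a superscript $*$ marks a population quantity. A vector $\bm\theta\in\mathbb R^M$ is centred if $\bm1_M^T\bm\theta=0$ and tie-free if its entries are distinct. Its range is $\rg(\bm\theta)=\max_j\theta_j-\min_j\theta_j$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Sums over $s$ run over the attributes $0,\ldots,K-1$.

\subsection{Bradley--Terry}
Under the Bradley--Terry model with log-worth vector $\bm\theta\in\mathbb R^M$, object $j$ is preferred to object $l$ with probability $\sigma(\theta_j-\theta_l)$, where $\sigma(x)=e^x/(1+e^x)$. The sum-to-product formulas for hyperbolic functions give
\begin{equation}\label{eq:hyp}
2\sigma(x-y)-1=\tanh\frac{x-y}{2}=\frac{\sinh x-\sinh y}{\cosh x+\cosh y}.
\end{equation}
The last denominator is unchanged when either $x$ or $y$ changes sign. Our construction is based on this observation.

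\subsection{Transfer learning}
We use the oracle setting of Hermes et al.\ (2024). There are $K\ge2$ pooled attributes, with centred log-worth vectors $\bm u^{(0)*},\ldots,\bm u^{(K-1)*}\in\mathbb R^M$. The primary vector is $\bm\alpha^*=\bm u^{(0)*}$. Secondary attribute $s$ is informative at level $h$ if $\|\bm\alpha^*-\bm u^{(s)*}\|_2^2\le h$. Attribute $s$ has $n_s\ge1$ comparisons per observed pair, and we put
\[
N_{\mathrm{tr}}:=\sum_sn_s,\qquad w_s:=\frac{n_s}{N_{\mathrm{tr}}}.
\]
Apart from the minimax result, everything below holds for arbitrary positive weights that sum to one.

We call the $K$ log-worth vectors a \emph{configuration}. It is \emph{heterogeneous} if they are not all equal. The \emph{profile} of object $j$ is $(u_j^{(0)*},\ldots,u_j^{(K-1)*})$. The configuration is \emph{compatible} if there is a centred pooled vector $\bm u^*$ such that
\begin{equation}\label{eq:compat}
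\sum_sw_s\,\sigma\big(u_j^{(s)*}-u_l^{(s)*}\big)=\sigma(u_j^*-u_l^*)\qquad\text{for all }j,l.
\end{equation}
This is the first part of Assumption 3 of Hermes et al.\ (2024). Equation \eqref{eq:compat} determines $\bm u^*$. It also implies that $\rg(\bm u^*)\le\max_s\rg(\bm u^{(s)*})$ and that objects with equal profiles have equal pooled log-worths.

Two simple sources of compatibility exist for every $M$, and both produce ties. First, a configuration with only two distinct profiles is compatible, because there is only one probability to match. Second, attributes can cancel. We call attribute $r$ \emph{cancellable} if
\begin{equation}\label{eq:cancel}
\sum_s\varepsilon_sw_s=0\qquad\text{for some }\bm\varepsilon\in\{-1,0,1\}^K\text{ with }\varepsilon_r\ne0.
\end{equation}
In that case, for any centred $\bm v\ne\bm0$, the configuration $\bm u^{(s)*}=\varepsilon_s\bm v$ is heterogeneous and compatible, with $\bm u^*=\bm0$. The informative quantity is therefore the number of distinct entries of $\bm u^*$.

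\subsection{Constructing compatible attributes}
The next lemma replaces the conditions on pairs of objects by conditions on single objects.

\begin{lemma}\label{lem:identity}
Let $x_{s,j}$ and $x_j$ be real numbers. Suppose there are constants $\rho_s>0$ and $\beta\in\mathbb R$ such that, for all $s$ and $j$,
\[
\cosh x_{s,j}=\rho_s\cosh x_j,\qquad\sum_s\frac{w_s}{\rho_s}\sinh x_{s,j}=\sinh x_j+\beta.
\]
Then $\sum_sw_s\sigma(x_{s,j}-x_{s,l})=\sigma(x_j-x_l)$ for all $j,l$.
\end{lemma}
\begin{proof}
By Equation \eqref{eq:hyp},
\[
\sum_sw_s\tanh\frac{x_{s,j}-x_{s,l}}2
=\sum_s\frac{w_s}{\rho_s}\,\frac{\sinh x_{s,j}-\sinh x_{s,l}}{\cosh x_j+\cosh x_l}
=\frac{\sinh x_j-\sinh x_l}{\cosh x_j+\cosh x_l}
=\tanh\frac{x_j-x_l}2.\qedhere
\]
\end{proof}

\noindent Given $x_j$, the first condition fixes the profile of object $j$ up to $K$ signs. The second is then one equation in the single unknown $x_j$. Algorithm \ref{alg:construct} solves it for every sign pattern in $\mathcal O:=\{-1,1\}^K\setminus\{-\bm1_K\}$ and creates one object per pattern.

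\begin{algorithm}[H]
\caption{Sign-pattern construction}\label{alg:construct}
\hspace*{\algorithmicindent}\textbf{Input:} Weights $w_s$, scales $a_s>0$, an offset $b>0$ and a signal level $0<t<1/\max_sa_s$\\
\hspace*{\algorithmicindent}\textbf{Output:} A compatible configuration on the objects $\bm\varepsilon\in\mathcal O$
\begin{algorithmic}[1]
\STATE Set $\psi_s(z)=\sqrt{z^2+a_s^2}$ and $\rho_s=(1-t^2a_s^2)^{-1/2}$ for each $s$.
\FOR{$\bm\varepsilon\in\mathcal O$}
\STATE Find the root $z_{\bm\varepsilon}$ of $g_{\bm\varepsilon}(z)=b$, where $g_{\bm\varepsilon}(z):=\sum_sw_s\varepsilon_s\psi_s(z)-z$.
\STATE Set $x_{s,\bm\varepsilon}=\arsinh\{t\rho_s\varepsilon_s\psi_s(z_{\bm\varepsilon})\}$ for each $s$, and $x_{\bm\varepsilon}=\arsinh(tz_{\bm\varepsilon})$.
\ENDFOR
\STATE Centre $(x_{s,\bm\varepsilon})_{\bm\varepsilon}$ to obtain $\bm u^{(s)*}$, and centre $(x_{\bm\varepsilon})_{\bm\varepsilon}$ to obtain $\bm u^*$.
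\end{algorithmic}
\end{algorithm}

\noindent The output is exactly compatible for every admissible $t$. Small values of $t$ make the attributes close to each other. Any subset of the objects, once recentred, is again compatible.

\section{Statistical properties}\label{sec:properties}
We first give three results about population quantities and then apply them to estimation. The Supplementary material contains the proofs.

\subsection{Existence and rigidity}

\begin{theorem}[Exponentially many objects]\label{thm:exist}
Let $K\ge2$ and $2\le M\le2^K-1$. For any weights and any $h>0$, there is a heterogeneous compatible configuration on $M$ objects such that $\bm u^*$ is tie-free and every secondary attribute is informative at level $h$.
\end{theorem}

\noindent Ten attributes can thus satisfy all $522{,}753$ pairwise equations for $1023$ objects with distinct pooled log-worths. The next theorem shows that this cannot continue indefinitely with a fixed number of attributes.

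\begin{theorem}[Rigidity]\label{thm:rigid}
In every heterogeneous compatible configuration of $K$ attributes,
\begin{equation}\label{eq:rigid}
\boxed{\ \big|\{u_1^*,\ldots,u_M^*\}\big|\le(K+1)!-2.\ }
\end{equation}
The same bound holds for the number of distinct entries of $\bm u^{(r)*}$ whenever attribute $r$ is not cancellable.
\end{theorem}

\noindent By the example after Equation \eqref{eq:cancel}, the last condition is also necessary for a bound that does not depend on $M$. It holds for the primary attribute in the usual transfer setting $n_0<n_1=\cdots=n_{K-1}$. In that setting, as soon as $\bm\alpha^*$ has more than $(K+1)!-2$ distinct entries, compatibility is equivalent to $\bm u^{(s)*}=\bm\alpha^*$ for all $s$.

\begin{proposition}[Two attributes]\label{prop:two}
If $K=2$ and $w_0\ne w_1$, the bound $(K+1)!-2=4$ in Equation \eqref{eq:rigid} is attained, by configurations of arbitrarily small range.
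\end{proposition}

\noindent The case $K=2$ is relevant to the Discovery step of Hermes et al.\ (2024), which pools the primary attribute with one secondary attribute at a time. An analysis that assumed compatibility of these pools would cover only exact copies of the primary attribute and pooled vectors with at most four values.

Since $\log\{(K+1)!\}\le(K+1)\log(K+1)$, Theorems \ref{thm:exist} and \ref{thm:rigid} give the following corollary.

\begin{corollary}[Number of attributes]\label{cor:number}
Let $K(M)$ be the smallest number of attributes in a heterogeneous compatible configuration on $M$ objects with a tie-free pooled vector. As $M\to\infty$,
\[
\{1-o(1)\}\frac{\log M}{\log\log M}\le K(M)\le\lceil\log_2(M+1)\rceil.
\]
\end{corollary}

\subsection{An exact threshold for weak preferences}
We can close the gap between the two theorems when the attributes are linearly independent and the preferences are weak. Let $\tau:=\max_s\rg(\bm u^{(s)*})$. For $\gamma>0$, call a configuration \emph{$\gamma$-conditioned} if $\tau>0$ and
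\begin{equation}\label{eq:cond}
\rg\Big(\sum_s\beta_s\bm u^{(s)*}\Big)\ge\gamma\tau\|\bm\beta\|_2\qquad\text{for all }\bm\beta\in\mathbb R^K.
\end{equation}
Linearly independent centred vectors satisfy this for some $\gamma$, and a common rescaling does not change $\gamma$.

\begin{theorem}[Exact threshold]\label{thm:exact}
Fix $K\ge2$ and the weights.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ there is $\tau_0>0$, not depending on $M$, such that every compatible $\gamma$-conditioned configuration with $\tau\le\tau_0$ has at most $2^K-1$ distinct profiles. In particular, $\bm u^*$ has at most $2^K-1$ distinct entries.
\item[(ii)] For some $\gamma_0>0$, there are compatible $\gamma_0$-conditioned configurations with arbitrarily small $\tau$ in which $\bm u^*$ has exactly $2^K-1$ distinct entries.
\end{enumerate}
\end{theorem}

\noindent In this regime, Algorithm \ref{alg:construct} cannot be improved by even one object. Proposition \ref{prop:two} shows that the bound $2^K-1$ can fail without the conditioning requirement.

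\subsection{Rate of convergence}
We now estimate $\bm\alpha^*$ under the sampling scheme of Hermes et al.\ (2024).

\begin{assumption}[Sampling]\label{ass:sampling}
All attributes share one Erd\H{o}s--R\'enyi comparison graph $\mathcal G\sim\mathcal G_{M,p}$. Given $\mathcal G$, each edge carries $n_s$ Bradley--Terry comparisons with log-worth vector $\bm u^{(s)*}$ for each $s$. These outcomes are independent and are labelled by attribute. Moreover, $Mp\ge C_1\log M$ for a sufficiently large constant $C_1\ge1$, and $N_{\mathrm{tr}}\le c_2M^{c_3}$ for constants $c_2,c_3>0$.
\end{assumption}

\noindent For $d\ge0$, let $\mathcal P(d)$ be the class of compatible configurations such that $\bm u^*$ is tie-free, $\max_s\|\bm u^{(s)*}\|_\infty\le1$ and $\|\bm\alpha^*-\bm u^*\|_\infty\le d$. The minimax error $\mathcal R(d)$ is the infimum of all $r$ for which some estimator satisfies
\[
\sup_{\mathcal P(d)}\mathbb P\big(\|\hat{\bm\alpha}-\bm\alpha^*\|_\infty>r\big)\le\frac14.
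\]
Define the pooled and primary-only rates
\[
r_{\mathrm{tr}}:=\sqrt{\frac{\log M}{MpN_{\mathrm{tr}}}},\qquad r_0:=\sqrt{\frac{\log M}{Mpn_0}}.
\]
On $\mathcal P(d)$, both $\bm\alpha^*$ and $\bm u^*$ have range at most $2$. Under Assumption \ref{ass:sampling}, Theorem 1 and Proposition 1 of Hermes et al.\ (2024) then state that, with probability $1-O(M^{-5})$,
\begin{equation}\label{eq:source}
\|\hat{\bm\alpha}_{\lambda_\delta}-\bm\alpha^*\|_\infty\lesssim\|\bm\alpha^*-\bm u^*\|_\infty+r_{\mathrm{tr}},\qquad\|\hat{\bm\alpha}^{(0)}-\bm\alpha^*\|_\infty\lesssim r_0.
\end{equation}
Here $\hat{\bm\alpha}_{\lambda_\delta}$ is their transfer estimator with a sufficiently large ridge penalty, and $\hat{\bm\alpha}^{(0)}$ is the primary-only maximum likelihood estimator.

\begin{theorem}[Minimax $\ell_\infty$ error under compatibility]\label{thm:minimax}
Suppose Assumption \ref{ass:sampling} holds and $M$ is sufficiently large. For all $d\ge0$,
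\begin{equation}\label{eq:minimax}
\mathcal R(d)\asymp
\begin{cases}
r_{\mathrm{tr}},&\text{if }(K+1)!\le M+1;\\[2pt]
\min\{d+r_{\mathrm{tr}},\,r_0\},&\text{if }K\ge\log_2M+2.
\end{cases}
\end{equation}
The implied constants depend only on the constants in Assumption \ref{ass:sampling}.
\end{theorem}

\noindent In the first regime, compatibility forces the discrepancy to be zero. In the second, no estimator improves on the better of the two bounds in Equation \eqref{eq:source} by more than a constant factor. The form of the second rate is familiar from regression (Li et al., 2022; Tian \& Feng, 2023). The difficulty here is that every alternative in the lower bound must satisfy Equation \eqref{eq:compat} exactly and without ties. Algorithm \ref{alg:construct} supplies such alternatives.

\section{Conclusion}\label{sec:conclusion}
We have shown that pooled compatibility links the number of attributes to the number of objects that the pooled model can distinguish. With a fixed number of attributes and $M\to\infty$, it allows only identical attributes or a bounded number of pooled log-worths. With logarithmically many attributes, it allows heterogeneous tie-free configurations, and there are enough of them to make the existing $\ell_\infty$ bounds minimax optimal for bounded log-worths. A theory for a few different attributes and many distinct objects must therefore allow the pooled model to be misspecified, for instance through the pseudo-true parameter suggested by Hermes et al.\ (2024).

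We have not determined the largest number of pooled values for unrestricted configurations with $K\ge3$. It lies between $2^K-1$ and $(K+1)!-2$, which leaves the factor $\log\log M$ in Corollary \ref{cor:number} and between the two cases of Theorem \ref{thm:minimax}. Theorem \ref{thm:exact} suggests that the growth is exponential, but we have no proof. Our results also concern exact compatibility only. They do not quantify how close to compatible a larger configuration can be.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Apesteguia, J. and M. A. Ballester (2016). Stochastic representative agent. Barcelona GSE working paper.
\item Bradley, R. A. and M. E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39, 324--345.
\item Chen, Y., J. Fan, C. Ma and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics} 47, 2204--2235.
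\item Chen, Y. and C. Suh (2015). Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. In \emph{International Conference on Machine Learning}.
\item Chierichetti, F., R. Kumar and A. Tomkins (2018). Learning a mixture of two multinomial logits. In \emph{International Conference on Machine Learning}.
\item Fulton, W. (1998). \emph{Intersection Theory} (2nd ed.). Springer.
\item Hermes, S., J. van Heerwaarden and P. Behrouzi (2024). Multi-attribute preferences: A transfer learning approach. arXiv:2408.10558.
\item Li, S., T. T. Cai and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society B} 84, 149--173.
\item Lloyd, N. G. (1979). Remarks on generalising Rouch\'e's theorem. \emph{Journal of the London Mathematical Society} (2) 20, 259--272.
\item Mumford, D. (1970). \emph{Abelian Varieties}. Oxford University Press.
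\item O'Grady, K. G. (2013). Pairwise incident planes and hyperk\"ahler four-folds. In \emph{A Celebration of Algebraic Geometry}. American Mathematical Society.
\item Pukdee, R., M.-F. Balcan and P. Ravikumar (2026). What does preference learning recover from pairwise comparison data? arXiv:2602.10286.
\item Shen, J., J. Yao, R. Yang, Y. Sun, F. Luo, R. Pan, T. Zhang and H. Zhao (2025). MiCRo: Mixture modeling and context-aware routing for personalized preference learning. arXiv:2505.24846.
\item Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. \emph{Journal of the American Statistical Association} 118, 2684--2697.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, C., F. Zhou and C. Ying (2026). Optimal transfer learning for human preference scores from heterogeneous machine judges with application to LLM rankings. arXiv:2612.10590.
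\item Zhang, X., X. Zhang, P.-L. Loh and Y. Liang (2022). On the identifiability of mixtures of ranking models. arXiv:2201.13132.
\item Zhao, Z., P. Piech and L. Xia (2016). Learning mixtures of Plackett--Luce models. In \emph{International Conference on Machine Learning}.
\end{list}

\appendix
\section*{Supplementary material}

\section{Proofs}
Section \ref{sec:pf-exist} proves Theorem \ref{thm:exist} and Proposition \ref{prop:two}. Sections \ref{sec:pf-rigid}, \ref{sec:pf-exact} and \ref{sec:pf-minimax} prove Theorems \ref{thm:rigid}, \ref{thm:exact} and \ref{thm:minimax}. We use the following standard results. All varieties are complex.
\begin{enumerate}
\item[(F1)] The intersection of an irreducible projective variety of degree $D$ with a linear subspace has at most $D$ irreducible components (Fulton, 1998, Example 12.3.1). The Segre embedding of $(\mathbb{CP}^1)^n$ has degree $n!$.
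\item[(F2)] Any two distinct points of an irreducible projective variety lie on an irreducible projective curve contained in it (Mumford, 1970, Section 6).
\item[(F3)] If $K$ quadratic forms have finitely many common zeros in $\mathbb{CP}^K$, they have $2^K$, counted with multiplicity (B\'ezout's theorem; Fulton, 1998, Section 8.4).
\item[(F4)] Let $f$ and $g$ be holomorphic maps into $\mathbb C^K$, defined near a closed ball in $\mathbb C^K$. If $\|f-g\|_2<\|f\|_2$ on its boundary, they have the same finite number of zeros in the ball, counted with multiplicity (Rouch\'e's theorem; Lloyd, 1979).
\end{enumerate}

\subsection{Construction}\label{sec:pf-exist}
In the notation of Algorithm \ref{alg:construct}, let $\bm v_{\bm\varepsilon}\in\mathbb R^K$ have entries $\varepsilon_s\psi_s(z_{\bm\varepsilon})$.

\begin{lemma}\label{lem:roots}
For all $a_s>0$, $b>0$ and $\bm\varepsilon\in\mathcal O$, the root $z_{\bm\varepsilon}$ exists and is unique. One can choose $a_0,\ldots,a_{K-1},b\in[1,1.1]$ so that the $2^K-1$ roots are distinct and the points $\bm v_{\bm\varepsilon}$ do not all lie in one affine hyperplane.
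\end{lemma}
\begin{proof}
Since $|\psi_s'|<1$, we have $g_{\bm\varepsilon}'<0$. As $z\to-\infty$, the ratio $g_{\bm\varepsilon}(z)/|z|$ tends to $1+\sum_sw_s\varepsilon_s$, which is positive for $\bm\varepsilon\in\mathcal O$. As $z\to\infty$, we have $g_{\bm\varepsilon}(z)\le\sum_sw_s\psi_s(z)-z\to0$. The root therefore exists and is unique. By the implicit function theorem, it is continuous in the scales and the offset.

First take $a_s=b=1$, so that $\bm v_{\bm\varepsilon}$ is a positive multiple of $\bm\varepsilon$. Suppose $\bm\beta^T\bm v_{\bm\varepsilon}=c$ for all $\bm\varepsilon\in\mathcal O$. The set $\mathcal O$ contains a pair of opposite patterns, so $c=0$. It also spans $\mathbb R^K$, so $\bm\beta=\bm0$. Thus the points lie in no affine hyperplane. By continuity, this remains true when all $a_s$ and $b$ lie in $[1,1+\eta]$, for some $0<\eta\le0.1$.

Now fix distinct $a_s$ in this interval. Near zero, $\psi_s(z)=\sum_{k\ge0}\binom{1/2}{k}a_s^{1-2k}z^{2k}$, so a Vandermonde determinant shows that the functions $\psi_s$ are linearly independent. For $\bm\varepsilon\ne\bm\varepsilon'$, the real-analytic function $g_{\bm\varepsilon}-g_{\bm\varepsilon'}$ is therefore not identically zero and has at most countably many zeros. If $z_{\bm\varepsilon}=z_{\bm\varepsilon'}$, then $b$ is the value of $g_{\bm\varepsilon}$ at one of them. It suffices to choose $b\in[1,1+\eta]$ outside a countable set.
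\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
The output of Algorithm \ref{alg:construct} satisfies
\[
\cosh^2x_{s,\bm\varepsilon}=1+\frac{t^2(z_{\bm\varepsilon}^2+a_s^2)}{1-t^2a_s^2}=\frac{1+t^2z_{\bm\varepsilon}^2}{1-t^2a_s^2}=\rho_s^2\cosh^2x_{\bm\varepsilon}
\]
and
\[
\sum_s\frac{w_s}{\rho_s}\sinh x_{s,\bm\varepsilon}=t\sum_sw_s\varepsilon_s\psi_s(z_{\bm\varepsilon})=t(z_{\bm\varepsilon}+b)=\sinh x_{\bm\varepsilon}+tb.
\]
Lemma \ref{lem:identity} gives compatibility, which centring preserves. With the constants of Lemma \ref{lem:roots}, the pooled vector is tie-free.

Keep any $M$ objects that include a non-constant pattern $\bm\varepsilon$ and its negative. Attributes with $\varepsilon_s=1$ and attributes with $\varepsilon_s=-1$ rank these two objects in opposite orders, so the configuration is heterogeneous. All log-worths tend to zero as $t\to0$, so every secondary attribute is informative at level $h$ for small $t$.
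\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
For $|t|<1$, put $\theta=\artanh t$ and $\vartheta=\artanh(t/2)$, and consider the centred vector $\bm p(t)=(\theta,\vartheta,-\vartheta,-\theta)$. Define
\[
A(t)=\frac{\sinh\theta}{\cosh\theta+\cosh\vartheta}=\frac t2+\frac{3t^3}{32}+O(t^5).
\]
Because $\sinh\theta=t\cosh\theta$ and $2\sinh\vartheta=t\cosh\vartheta$, we also have $\sinh\vartheta/(\cosh\theta+\cosh\vartheta)=\{t-A(t)\}/2$. By Equation \eqref{eq:hyp}, every comparison probability of $\bm p(t)$ is thus an affine function of $(t,A(t))$, with coefficients that do not depend on $t$.

Take $t_0=\epsilon(y+w_1)$ and $t_1=\epsilon(y-w_0)$, so that $w_0t_0+w_1t_1=\epsilon y$. The attributes $\bm p(t_0)$ and $\bm p(t_1)$ are compatible with pooled vector $\bm p(\epsilon y)$ provided that
\[
G_\epsilon(y):=\epsilon^{-3}\{w_0A(t_0)+w_1A(t_1)-A(\epsilon y)\}=0.
\]
As $\epsilon\to0$, $G_\epsilon(y)$ converges to $\frac3{32}w_0w_1(3y+w_1-w_0)$. This limit changes sign at $(w_0-w_1)/3\ne0$. For all small $\epsilon>0$, the continuous function $G_\epsilon$ therefore has a non-zero root $y$ near that point. The pooled vector then has four distinct entries, and the attributes differ because $t_0-t_1=\epsilon$.
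\end{proof}

\subsection{Rigidity}\label{sec:pf-rigid}
The proof has two steps. We first place all objects on an algebraic set with at most $(K+1)!$ components, any two points of which satisfy the compatibility equation. We then show that the pooled worth cannot vary along a component that contains an object. The first step, which turns a condition on pairs into the vanishing of a bilinear form on a linear span, is analogous to the treatment of pairwise incident planes by O'Grady (2013).

Fix a compatible configuration. Give the pooled model the index $K$ and the weight $w_K:=-1$, and let $J=\{0,\ldots,K\}$. Represent object $j$ by the point
\[
\bm x^{(j)}=\big(e^{u_j^{(0)*}},\ldots,e^{u_j^{(K-1)*}},e^{u_j^*}\big)\in(\mathbb{CP}^1)^{K+1},
\]
and define
\[
F(\bm x,\bm y):=\sum_{i\in J}w_i\frac{x_i}{x_i+y_i}.
\]
Compatibility says that $F(\bm x^{(j)},\bm x^{(l)})=0$ for all $j,l$, including $j=l$. For $I\subseteq J$, write $x^I=\prod_{i\in I}x_i$ and $w(I)=\sum_{i\in I}w_i$. The Segre embedding is the extension to $(\mathbb{CP}^1)^{K+1}$ of the map $\bm\xi(\bm x)=(x^I)_{I\subseteq J}$. Clearing denominators gives
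\begin{equation}\label{eq:bilinear}
F(\bm x,\bm y)\prod_{i\in J}(x_i+y_i)=\omega\{\bm\xi(\bm x),\bm\xi(\bm y)\},\qquad\omega(\bm\xi,\bm\xi'):=\sum_{I\subseteq J}w(I)\,\xi_I\,\xi'_{J\setminus I}.
\end{equation}
The two corners $(0,\ldots,0)$ and $(\infty,\ldots,\infty)$ are mapped to the coordinate vectors indexed by $\varnothing$ and $J$. Since $w(\varnothing)=w(J)=0$, the form $\omega$ vanishes whenever either argument is one of these vectors.

Let $\Lambda$ be the complex span of these two vectors and of all $\bm\xi(\bm x^{(j)})$. By bilinearity, $\omega$ vanishes on $\Lambda\times\Lambda$. Let $X\subseteq(\mathbb{CP}^1)^{K+1}$ be the set of points whose Segre image lies in the projectivisation of $\Lambda$. It contains the objects and both corners, and by (F1) it has at most $(K+1)!$ irreducible components. It is closed under complex conjugation, because $\Lambda$ is spanned by real vectors. Finally, Equation \eqref{eq:bilinear} gives
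\begin{equation}\label{eq:onX}
F(\bm x,\bm y)=0\quad\text{for all }\bm x,\bm y\in X\text{ with finite coordinates and }x_i+y_i\ne0\text{ for all }i.
\end{equation}

\begin{lemma}[Curves in $X$]\label{lem:curve}
Let $Y\subseteq X$ be an irreducible projective curve on which no coordinate is identically $0$ or identically $\infty$.
\begin{enumerate}
\item[(a)] If $x_K$ is not constant on $Y$, then $\bm u^{(s)*}=\bm u^*$ for every $s$.
\item[(b)] If $x_K$ is constant on $Y$ and $x_r$ is not, then attribute $r$ is cancellable.
\end{enumerate}
\end{lemma}
\begin{proof}
The coordinates are non-zero meromorphic functions on the normalisation of $Y$, which is a compact Riemann surface. In a local parameter $\zeta$ at any of its points,
\[
x_i(\zeta)=k_i\zeta^{m_i}e^{\eta_i(\zeta)},\qquad k_i\ne0,\quad m_i\in\mathbb Z,
\]
where $\eta_i$ is holomorphic and $\eta_i(0)=0$. For fixed $\lambda>0$, we have $x_i(\lambda\zeta)/x_i(\zeta)\to\lambda^{m_i}$ as $\zeta\to0$. Equation \eqref{eq:onX} therefore applies to $\bm x(\lambda\zeta)$ and $\bm x(\zeta)$ for small $\zeta\ne0$, and in the limit
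\begin{equation}\label{eq:orders}
\sum_sw_s\frac{\lambda^{m_s}}{1+\lambda^{m_s}}=\frac{\lambda^{m_K}}{1+\lambda^{m_K}}\qquad\text{for all }\lambda>0.
\end{equation}
For (b), choose a zero of $x_r$, so that $m_r>0$ and $m_K=0$. Letting $\lambda\to\infty$ gives $\sum_sw_s\sign(m_s)=0$, which is Equation \eqref{eq:cancel}.

For (a), choose a zero of $x_K$ and a local parameter in which $x_K=\zeta^m$ with $m\ge1$. We determine $m_s$, $k_s$ and $\eta_s$ in turn.

\emph{Step 1: every $m_s$ equals $m$.} Divide Equation \eqref{eq:orders} by $\lambda^m$ and let $\lambda\to0$. The right-hand side tends to one and all terms on the left are positive. Hence $m_s\ge m$ for all $s$, and the weights of the attributes with $m_s=m$ sum to one. All weights are positive, so $m_s=m$ for all $s$.

\emph{Step 2: every $k_s$ is real.} Fix $0<\lambda<1$, apply Equation \eqref{eq:onX} to $\bm x(\lambda\zeta)$ and $\overline{\bm x(\zeta)}$, and let $\zeta\to0$ through positive reals. With $\chi_s=k_s/\overline{k_s}$, the ratio of the $s$th coordinates tends to $\lambda^m\chi_s$. This has modulus below one, so the denominators do not vanish, and
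\[
\sum_sw_s\frac{\lambda^m\chi_s}{1+\lambda^m\chi_s}=\frac{\lambda^m}{1+\lambda^m}.
\]
Dividing by $\lambda^m$ and letting $\lambda\to0$ gives $\sum_sw_s\chi_s=1$. Since $|\chi_s|=1$, every $\chi_s$ equals one.

\emph{Step 3: every $\eta_s$ vanishes.} Differentiate $F\{\bm x(\zeta'),\bm x(\zeta)\}=0$ with respect to $\zeta'$ at $\zeta'=\zeta\ne0$. This gives $\sum_{i\in J}w_ix_i'(\zeta)/x_i(\zeta)=0$. By Step 1, $\sum_sw_s\eta_s'=0$, and hence
\begin{equation}\label{eq:meaneta}
\sum_sw_s\eta_s(\zeta)=0.
\end{equation}
Now let $\zeta$ be small and non-zero, with $\varphi:=m\arg\zeta\in(\pi/6,\pi/3)$. By Step 2, the argument of $x_s(\zeta)$ is congruent modulo $\pi$ to $\varphi+\operatorname{Im}\eta_s(\zeta)$, which lies in $(0,\pi/2)$. For a complex number $x$ with non-zero real part, the imaginary part of $x/(x+\bar x)$ is $\frac12\tan(\arg x)$. Applying Equation \eqref{eq:onX} to $\bm x(\zeta)$ and its conjugate therefore gives
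\[
\sum_sw_s\tan\{\varphi+\operatorname{Im}\eta_s(\zeta)\}=\tan\varphi.
\]
By Equation \eqref{eq:meaneta}, the angles on the left have weighted mean $\varphi$. The tangent is strictly convex on $(0,\pi/2)$, so equality in Jensen's inequality forces $\operatorname{Im}\eta_s(\zeta)=0$ for all $s$. This holds on an open set. Each holomorphic function $\eta_s$ is thus constant, and so equal to zero.

\emph{Step 4: comparison with the objects.} We have shown that $(k_0z,\ldots,k_{K-1}z,z)\in X$ for all small $z\in\mathbb C$. Pair this point with an object $\bm y=\bm x^{(j)}$ in Equation \eqref{eq:onX}:
\[
\sum_sw_s\frac{k_sz}{k_sz+y_s}=\frac z{z+y_K}.
\]
Comparing the coefficients of $z$ and $z^2$ gives
\[
\sum_sw_s\frac{k_s}{y_s}=\frac1{y_K},\qquad\sum_sw_s\Big(\frac{k_s}{y_s}\Big)^2=\frac1{y_K^2}.
\]
The real numbers $k_s/y_s$ have zero weighted variance, so $y_s=k_sy_K$. Therefore $u_j^{(s)*}-u_j^*$ does not depend on $j$. Both vectors are centred, so they are equal.
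\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let the configuration be heterogeneous, and let $W$ be an irreducible component of $X$ that contains an object $\bm x^{(j)}$. Suppose $x_K$ is not constant on $W$. By (F2), some irreducible curve in $W$ joins $\bm x^{(j)}$ to a point with a different value of $x_K$. It passes through an object, so no coordinate is identically $0$ or $\infty$ on it. Lemma \ref{lem:curve}(a) then contradicts heterogeneity. Hence $x_K=e^{u_j^*}$ throughout $W$. In particular, $W$ contains neither corner.

No component contains both corners. Otherwise (F2) would give a curve on which every coordinate is non-constant, and Lemma \ref{lem:curve}(a) would apply again. At least two components therefore contain no object. The objects lie on at most $(K+1)!-2$ components, each with a single pooled worth, which proves Equation \eqref{eq:rigid}.

If attribute $r$ is not cancellable, (F2) and Lemma \ref{lem:curve}(b) show in the same way that $x_r$ is constant on each of these components. This proves the second statement.
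\end{proof}

\subsection{Weak preferences}\label{sec:pf-exact}
For $\bm x,\bm y\in\mathbb C^K$, define the bilinear form $\langle\bm x,\bm y\rangle=\sum_sw_sx_sy_s$ and the mean $\mu(\bm x)=\langle\bm x,\bm1_K\rangle$. Powers of vectors are taken entrywise. Put
\[
\bm q(\bm x):=\bm x^2-\mu(\bm x)^2\bm1_K,\qquad H_0(\bm x,\bm y):=\langle\bm q(\bm x),\bm y\rangle-\langle\bm x,\bm q(\bm y)\rangle.
\]
We will see that $H_0=0$ is the limit of the compatibility equation. The next lemma counts its solutions. Its first step is the usual argument for Cartan's lemma in exterior algebra.

\begin{lemma}\label{lem:quadrics}
Let $K\ge2$, and let $\bm y_1,\ldots,\bm y_K$ be a basis of $\mathbb R^K$ with $H_0(\bm y_i,\bm y_k)=0$ for all $i,k$. Then the system $H_0(\bm x,\bm y_i)=0$, $i=1,\ldots,K$, has at most $2^K-1$ solutions in $\mathbb C^K$, counted with multiplicity.
\end{lemma}
\begin{proof}
Define a real matrix $\bm A$ by $\bm A\bm y_i=\bm q(\bm y_i)$. The hypothesis says that $\bm A$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Thus $H_0(\bm x,\bm y_i)=\langle\bm q(\bm x)-\bm A\bm x,\bm y_i\rangle$, and an invertible linear change of equations turns the system into
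\begin{equation}\label{eq:quadrics}
\bm q(\bm x)=\bm A\bm x.
\end{equation}
If $\bm x\ne\bm0$ and $\bm q(\bm x)=\bm0$, then $x_s=\pm\mu(\bm x)$ for all $s$ and $\mu(\bm x)\ne0$. Taking means shows that all signs are positive. The homogenised system therefore has exactly one solution at infinity, in the direction $\bm1_K$.

Suppose Equation \eqref{eq:quadrics} has infinitely many solutions. An infinite complex affine algebraic set is unbounded, so there is a sequence of solutions with $\|\bm x\|_2\to\infty$. Write $\bm x=m\bm1_K+\bm\delta$ with $m=\mu(\bm x)$. Every limiting direction is a solution at infinity, so $|m|\to\infty$ and $\bm\delta/m\to\bm0$. Since $\bm q(\bm x)=2m\bm\delta+\bm\delta^2$, Equation \eqref{eq:quadrics} reads
\[
\{2\bm I_K+\diag(\bm\delta/m)-\bm A/m\}\bm\delta=\bm A\bm1_K.
\]
Hence $\bm\delta$ converges to the real vector $\bm g:=\bm A\bm1_K/2$, and $\mu(\bm g)=0$. Pairing Equation \eqref{eq:quadrics} with $\bm1_K$ shows that every solution satisfies
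\begin{equation}\label{eq:sphere}
\langle\bm\delta,\bm\delta\rangle=\langle\bm x,\bm A\bm1_K\rangle=2\langle\bm\delta,\bm g\rangle.
\end{equation}
In the limit, $\langle\bm g,\bm g\rangle=2\langle\bm g,\bm g\rangle$, so $\bm g=\bm0$. Equation \eqref{eq:sphere} then shows that every real solution is a multiple of $\bm1_K$. This is impossible, because the basis vectors $\bm y_i$ are solutions and $K\ge2$.

The homogenised system thus has finitely many solutions. By (F3), their multiplicities sum to $2^K$, and the solution at infinity accounts for at least one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) The pooled log-odds, as a function of the difference $\bm x$ between two profiles, is
\[
\phi(\bm x):=2\artanh\Big\{\sum_sw_s\tanh(x_s/2)\Big\}=\mu(\bm x)-\frac1{12}\{\mu(\bm x^3)-\mu(\bm x)^3\}+O(\|\bm x\|_2^5).
\]
This function is holomorphic near the origin of $\mathbb C^K$. Expanding the cubes shows that
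\[
H_\tau(\bm x,\bm y):=4\tau^{-3}\big[\phi\{\tau(\bm x-\bm y)\}-\phi(\tau\bm x)+\phi(\tau\bm y)\big]\longrightarrow H_0(\bm x,\bm y)
\]
as $\tau\to0$, uniformly on bounded subsets of $\mathbb C^K\times\mathbb C^K$.

For a compatible $\gamma$-conditioned configuration, let $\bm v_j\in[-1,1]^K$ have entries $(u_j^{(s)*}-u_1^{(s)*})/\tau$. Compatibility gives $\phi\{\tau(\bm v_j-\bm v_l)\}=u_j^*-u_l^*$. Since $\bm v_1=\bm0$, it follows that
\begin{equation}\label{eq:Htau}
H_\tau(\bm v_j,\bm v_l)=0\qquad\text{for all }j,l.
\end{equation}
By Equation \eqref{eq:cond}, every unit vector $\bm\beta$ satisfies $\max_j|\bm\beta^T\bm v_j|\ge\gamma/2$. We can therefore choose $\bm y_1,\ldots,\bm y_K$ successively among the $\bm v_j$, each at distance at least $\gamma/2$ from the span of the previous ones. Their determinant has absolute value at least $(\gamma/2)^K$.

Suppose the claim is false. Then there is a sequence of such configurations with $\tau_n\to0$, each with at least $2^K$ distinct profiles. Along a subsequence, the chosen vectors $\bm y_i^{(n)}$ converge to a basis $\bm y_1,\ldots,\bm y_K$. By Equation \eqref{eq:Htau}, this basis satisfies the hypothesis of Lemma \ref{lem:quadrics}. Define
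\[
f_n(\bm x)=\big(H_{\tau_n}(\bm x,\bm y_i^{(n)})\big)_{i=1}^K,\qquad f(\bm x)=\big(H_0(\bm x,\bm y_i)\big)_{i=1}^K.
\]
Take an open ball in $\mathbb C^K$ that contains $[-1,1]^K$ and all zeros of $f$. For large $n$, the maps $f_n$ are holomorphic near its closure, where they converge uniformly to $f$. By (F4) and Lemma \ref{lem:quadrics}, $f_n$ eventually has at most $2^K-1$ zeros in the ball. However, Equation \eqref{eq:Htau} provides at least $2^K$ distinct zeros. This contradiction proves (i).

(ii) Use all $2^K-1$ objects of Algorithm \ref{alg:construct}, with the constants of Lemma \ref{lem:roots}. As $t\to0$, the uncentred profiles divided by $t$ converge to the points $\bm v_{\bm\varepsilon}$, which lie in no affine hyperplane. Hence $\tau\to0$, while $\tau^{-1}\min_{\|\bm\beta\|_2=1}\rg(\sum_s\beta_s\bm u^{(s)*})$ has a positive limit. Take $\gamma_0$ to be half of this limit.
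\end{proof}

\subsection{Minimax error}\label{sec:pf-minimax}
We use the standard reduction to multiple testing (Tsybakov, 2009, Chapter 2), with alternatives that each change one object.

\begin{lemma}\label{lem:fano}
Let $M\ge16$, and fix a base array of uncentred log-worths. For each $j=1,\ldots,M$, form an alternative by adding $\Delta_{s,j}$ to the log-worth of object $j$ in attribute $s$, for all $s$. Suppose that every alternative belongs to $\mathcal P(d)$ after centring, and that for all $j$,
\[
\Delta_{0,j}\ge\Delta>0,\qquad Mp\sum_sn_s\Delta_{s,j}^2\le2\log M.
\]
Then $\mathcal R(d)\ge\Delta/2$.
\end{lemma}
\begin{proof}
Let $Q$ and $P_j$ be the laws of the graph and the outcomes under the base array and alternative $j$. Since $\sigma'\le1/4$, the Kullback--Leibler divergence between Bernoulli laws with log-odds $x$ and $y$ is at most $(x-y)^2/8$. Only edges at object $j$ contribute, and their expected number is at most $Mp$. Thus
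\[
\mathrm{KL}(P_j\,\|\,Q)\le\frac{Mp}8\sum_sn_s\Delta_{s,j}^2\le\frac{\log M}4.
\]
The same bound holds for the mutual information between a uniformly chosen index $j$ and the data. By Fano's inequality, every test of the $M$ alternatives has average error probability at least $1-(\frac14\log M+\log2)/\log M\ge1/2$.

For $j\ne l$, consider the difference between the primary vectors of alternatives $j$ and $l$. Its $j$th entry exceeds its $l$th entry by at least $2\Delta$, before and after centring. Its $\ell_\infty$ norm is therefore at least $\Delta$. An estimate with error below $\Delta/2$ identifies the alternative. Hence, under some alternative, the error is at least $\Delta/2$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bounds.} Equation \eqref{eq:source} gives $\mathcal R(d)\lesssim\min\{d+r_{\mathrm{tr}},r_0\}$. If $(K+1)!\le M+1$, a tie-free pooled vector has more than $(K+1)!-2$ values. Theorem \ref{thm:rigid} then shows that $\bm\alpha^*=\bm u^*$ throughout $\mathcal P(d)$, so $\mathcal R(d)\lesssim r_{\mathrm{tr}}$.

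\emph{The sampling term.} Note that $r_{\mathrm{tr}}\le r_0\le1$. Put $\Delta=r_{\mathrm{tr}}/2$. Give all attributes the same base vector, with distinct entries in $[0,\Delta/2]$, and take $\Delta_{s,j}=\Delta$. Each alternative has identical tie-free attributes of range at most $3/4$, and so belongs to $\mathcal P(0)$ after centring. Lemma \ref{lem:fano} gives $\mathcal R(d)\ge r_{\mathrm{tr}}/4$ for all $K$ and $d$. This completes the first case of Equation \eqref{eq:minimax}. It also completes the second if $d=0$, or if $w_0>1/2$, because then $r_0\le\sqrt2\,r_{\mathrm{tr}}$.

\emph{The discrepancy term.} Suppose $K\ge\log_2M+2$, $d>0$ and $w_0\le1/2$. By symmetry, at least $2^{K-2}\ge M$ sign patterns $(\varepsilon_1,\ldots,\varepsilon_{K-1})$ satisfy $\sum_{s\ge1}w_s\varepsilon_s\ge0$. Assign a different one to each object. Either choice of $\varepsilon_0$ completes it to a pattern in $\mathcal O$ with $\sum_sw_s\varepsilon_s\ge-1/2$.

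We use the uncentred profiles of Algorithm \ref{alg:construct}, with the constants of Lemma \ref{lem:roots} and with $t\le1/100$. In the base array, every object has $\varepsilon_0=-1$. In alternative $j$, object $j$ has $\varepsilon_0=1$ instead. Each alternative consists of $M$ different patterns, so it is compatible and has a tie-free pooled vector.

We next bound the roots for these patterns. Since $0\le\psi_s(z)-\sqrt{z^2+1}\le0.1$ and $1\le b\le1.1$,
\[
g_{\bm\varepsilon}(-4)\ge4-\tfrac12\sqrt{17}-0.1>b,\qquad g_{\bm\varepsilon}(1)\le\sqrt2+0.1-1<b.
\]
All roots therefore lie in $[-4,1]$. On this interval, $1\le\psi_s\le4.25$ and $-g_{\bm\varepsilon}'\ge1-4/\sqrt{17}>1/34$. Changing $\varepsilon_0$ changes $g_{\bm\varepsilon}$ by $2w_0\psi_0\le8.5w_0$, and so moves the root by at most $289w_0$.

We have $1\le\rho_s\le1.001$. Consequently $t/2\le|x_{s,\bm\varepsilon}|\le5t$ and $|x_{\bm\varepsilon}|\le4t$, and $x_{s,\bm\varepsilon}$ has sign $\varepsilon_s$. The functions $\arsinh$ and $\psi_s$ are $1$-Lipschitz. It follows that
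\[
t\le\Delta_{0,j}\le10t,\qquad|\Delta_{s,j}|\le300w_0t\quad(s\ge1).
\]
Since $N_{\mathrm{tr}}w_0^2\le n_0$, we obtain
\[
Mp\sum_sn_s\Delta_{s,j}^2\le(10^2+300^2)\,Mpn_0t^2.
\]
After centring, $\max_s\|\bm u^{(s)*}\|_\infty\le10t$ and $\|\bm\alpha^*-\bm u^*\|_\infty\le18t$. The choice $t=\min\{d,r_0\}/300$ thus meets all conditions of Lemma \ref{lem:fano} with $\Delta=t$, and gives $\mathcal R(d)\ge\min\{d,r_0\}/600$. Finally,
\[
\min\{d+r_{\mathrm{tr}},r_0\}\le\min\{d,r_0\}+r_{\mathrm{tr}},
\]
so the two lower bounds together prove the second case.
\end{proof}

\end{document}
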